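\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fh}{\widehat F_n}
\newcommand{\Risk}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Improving on the Kaplan--Meier cure rate estimator without tail assumptions, on average over the follow-up time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When follow-up is insufficient, the plateau of the Kaplan--Meier curve is a biased estimator of the cure rate. The available corrections rely on assumptions about the unobserved tail. We show that no such assumption is needed to improve on the plateau, if the mean squared error is integrated over the follow-up time $\tau\in[0,b]$. Assuming independent censoring and the existence of a density, we construct an estimator whose limiting risk is strictly smaller than that of the plateau for every survival distribution and every $b$ before which events can occur. We also show how to cap any given correction so that its finite sample excess risk is negligible. For Fr\'echet tails with extreme value index $\gamma<3$, the capped estimator of Escobar-Bach and Van Keilegom still removes the whole bias to first order as the sample size and the follow-up grow. The value $3$ is sharp: for $\gamma>3$, an estimator that is asymptotically never worse than the plateau retains, in the upper limit, at least the fraction $(\gamma-3)/(\gamma-1)$ of its error, and this constant is exact. No improvement of this kind exists at a single fixed follow-up time, or for the difference of two cure rates.
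\end{abstract}

\noindent{\large Key Words:} Cure rate; extreme value theory; inadmissibility; insufficient follow-up; right censoring.

\section{Introduction}

A study that stops while events are still occurring cannot tell cured subjects from those whose event is yet to come. The plateau of the Kaplan and Meier (1958) estimator (KME) counts them all as cured, and it is consistent only under sufficient follow-up (Maller and Zhou, 1992). The analyst must then choose between an estimator that is known to be biased and a correction based on a model for the unobserved tail.

Escobar-Bach and Van Keilegom (2019) proposed a correction that needs only a max-domain of attraction. They plotted its mean squared error against the follow-up time, and in their examples the curve generally lay below or near that of the KME. Their assumption cannot be verified from the data, however, since it concerns what happens after the study ends. This leaves a basic question. Can an extrapolation be guaranteed to do at least as well as the KME when the tail model is wrong, and still remove the bias when the model is right?

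At one fixed follow-up time the answer is no, because the events might stop at that very time. We show that the answer changes when one compares the \emph{areas} under the two curves over an interval $[0,b]$. Up to the factor $b$, this area is the mean squared error of a study whose length is drawn uniformly at random. It is also the accumulated error of a registry that keeps updating its estimate for a cohort. We call an estimator \emph{safe} if, in large samples, its area is at most that of the KME for every $b$ and every survival distribution with a density. Under independent censoring we prove the following.

\begin{enumerate}
\item One estimator has a strictly smaller limiting area than the KME for every such distribution, provided events can occur before $b$. For nonincreasing densities under which the total area of the KME is finite, it saves at least one quarter of that total, and no estimator can guarantee more (Theorem \ref{th:dom}).
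\item Any nonnegative correction can be made safe by an explicit cap, with a finite sample bound on the excess area (Theorem \ref{th:safe}).
\item In the Fr\'echet domain with index $\gamma<3$, the cap eventually leaves the estimator of Escobar-Bach and Van Keilegom unchanged. For $\gamma>3$, the supremum of the fractions of the bias that can be removed safely at long follow-up is $2/(\gamma-1)$ (Theorem \ref{th:three}). There is also a criterion for arbitrary tails (Theorem \ref{th:general}).
\item For the difference of two cure rates, every safe estimator is asymptotically equivalent to the difference of the two KMEs (Theorem \ref{th:two}).
\end{enumerate}
Theorem \ref{th:gate} adds a bound on the set of follow-up times at which the correction does harm. None of these results makes the cure rate identifiable from a bounded follow-up.

The extreme value approach has been extended to the Gumbel domain by Escobar-Bach et al.\ (2022) and to covariates by Escobar-Bach and Van Keilegom (2023); see Maller et al.\ (2024) for a survey. Closest to our aim are Beirlant et al.\ (2025), who penalize the distance between their extrapolation and the KME. The guarantees for all these estimators are obtained under a tail model. Several of our ideas have precedents in other areas. Drucker (2013) and Qiao and Valiant (2019) predict averages of an arbitrary sequence by randomizing the time and the window of the prediction. Risking only the gains already secured over a baseline is a principle of online learning (Kapralov and Panigrahy, 2011; Orabona and P\'al, 2016; Wu et al., 2016). There the outcomes are revealed as time passes, whereas the cure rate is never revealed. Our domination result resembles that of Stein (1956), and especially the paradox of Brown (1990), where an improvement appears only after averaging over an ancillary quantity.

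Section \ref{sec:method} introduces the risk and the estimators, and Section \ref{sec:results} states their properties. Section \ref{sec:examples} contains examples, and Section \ref{sec:two} treats two populations. The proofs are in Section \ref{sec:proofs}.

\section{The estimation method}\label{sec:method}

Let $T\in(0,\infty]$ be the survival time and $p=\PP(T<\infty)$, so that $1-p$ is the cure rate. Write $F(t)=\PP(T\le t)=pF_0(t)$, and let $\tau_0\le\infty$ be the right end point of $F_0$. We denote by $\cF$ the class of all such $F$ that have $0<p<1$ and a density $f$. Throughout, $F\in\cF$.

The drop-out time $C\in(0,\infty]$ is independent of $T$ and satisfies $\PP(C\ge t)>0$ for all finite $t$. Its law is fixed. Our estimators do not use this law, and our lower bounds hold even when it is known. Let $(T_i,C_i)$, $1\le i\le n$, be independent copies of $(T,C)$. In a study with follow-up time $\tau$, the variable $T_i$ is right censored by $C_i\wedge\tau$. The censoring law thus has an atom at its end point $\tau$, as in Escobar-Bach and Van Keilegom (2019). An \emph{estimator} $\widetilde p_n(\tau)$ is a jointly measurable function of $\tau$ and of the data censored in this way.

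\subsection{The Kaplan--Meier estimator and the integrated risk}

Put $Z(t)=\#\{i:T_i\wedge C_i\ge t\}$ and $I(t)=\{i:T_i\le C_i\wedge t\}$. The KME of $p$ at follow-up time $\tau$ is
\[
\Fh(\tau)=1-\prod_{i\in I(\tau)}\Big(1-\frac1{Z(T_i)}\Big).
\]
It converges to $F(\tau)$, and so it misses the mass $R(\tau)=p-F(\tau)$. We define the risk by
\[
\Risk_b(\widetilde p_n)=\int_0^b\EE\{\widetilde p_n(\tau)-p\}^2\,d\tau .
\]
By bounded convergence, $\Risk_b(\Fh)\to N(b):=\int_0^bR^2$. A sequence of estimators is \emph{safe} if
\begin{equation}\label{safe}
\limsup_{n\to\infty}\Risk_b(\widetilde p_n)\le N(b)\qquad\text{for all }F\in\cF\text{ and }b<\infty .
\end{equation}

Some averaging over $\tau$ is necessary. Suppose that $\limsup_n\EE\{\widetilde p_n(\tau)-p\}^2\le R(\tau)^2$ for one $\tau$ and all $F\in\cF$. If $F(\tau)>0$, the stopped distribution $F(\cdot\wedge\tau)$ belongs to $\cF$, generates the same data as $F$, and has no missing mass. Hence $\widetilde p_n(\tau)\to F(\tau)$, and in the limit no correction is made.

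To measure how much of the bias survives at long follow-up, we use
\[
\Err_F(\widetilde p)=\limsup_{\tau\uparrow\tau_0}\ \limsup_{n\to\infty}\ \frac{[\EE\{\widetilde p_n(\tau)-p\}^2]^{1/2}}{R(\tau)} .
\]
The KME has $\Err_F=1$, while $\Err_F=0$ means that the bias is removed to first order.

\subsection{Extreme value theory}

The law $F_0$ is in the Fr\'echet domain with index $\gamma>0$ when $\tau_0=\infty$ and $R(xt)/R(t)\to x^{-1/\gamma}$ as $t\to\infty$, for all $x>0$. Fix $y\in(0,1)$, and let $\Delta_1=\Fh(\tau)-\Fh(y\tau)$ and $\Delta_2=\Fh(y\tau)-\Fh(y^2\tau)$. The correction of Escobar-Bach and Van Keilegom (2019), restricted to $[0,1]$, is
\[
r_{n,y}(\tau)=\min\Big\{1,\frac{\Delta_1^2}{\Delta_2-\Delta_1}\Big\}\quad\text{if }\Delta_2>\Delta_1>0,\qquad r_{n,y}(\tau)=0\quad\text{otherwise}.
\]
They use the largest observation in place of $\tau$, and the two agree with probability tending to one. For $\zeta\in(0,1)$ we also consider the damped correction
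\[
r_{n,y,\zeta}(\tau)=\frac{(2-\zeta)\,r_{n,y}(\tau)}{\max\{2-\zeta,\ \widehat\gamma-1\}},\qquad \widehat\gamma=\frac{\log(1/y)}{\log(\Delta_2/\Delta_1)},
\]
which is set to zero when $r_{n,y}(\tau)=0$.

For an arbitrary $F\in\cF$, the role of $\gamma$ will be played by
\[
\bar\rho=\limsup_{t\uparrow\tau_0}\rho(t)\in[0,1],\qquad\text{where}\quad\rho(t)=\frac{R(t)\int_0^tR}{N(t)} .
\]
If $N(\tau_0)<\infty$, then $\bar\rho=0$ by dominated convergence. This covers the Weibull and Gumbel domains, and the Fr\'echet domain with $\gamma<2$. For $\gamma\ge2$, Karamata's theorem (Bingham et al., 1987, Section 1.5) gives $tR(t)/\int_0^tR\to1-1/\gamma$ and $tR(t)^2/N(t)\to1-2/\gamma$. Therefore
\begin{equation}\label{rhogamma}
\bar\rho=0\quad\text{if }\gamma\le2,\qquad\bar\rho=\frac{\gamma-2}{\gamma-1}\quad\text{if }\gamma>2 .
\end{equation}

\subsection{Safe estimation under insufficient follow-up}

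To explain the construction, suppose first that $F$ is observed without error up to time $\tau$, and that we report $F(\tau)+c(\tau)$ with $c\ge0$. With $A(t)=\int_0^tc$, an integration by parts shows that the gain over the KME is
\begin{equation}\label{parts}
\int_0^b\{R^2-(R-c)^2\}=2A(b)R(b)+\int_0^b(2Af-c^2).
\end{equation}
The first term on the right is unobservable but nonnegative. The second is observable, and can be read as an account with income $2Af$ and expenditure $c^2$. Each new event confirms that the earlier corrections pointed in the right direction, and so pays for further ones.

The account is initially empty. Nevertheless, the equation $A'=\sqrt{Af}$, $A(0)=0$, which spends half of the income, has a nonzero solution:
\[
A=B^2/4,\qquad\text{where}\quad B(t)=\int_0^t\sqrt f .
\]
A very small initial allowance will be enough to select this solution.

With data, the income has to be certified by a lower confidence bound. Take $\ell>0$ and $h>0$, put $\eps=e^{-\ell}$ and $a=\sqrt{n\ell}$, and define
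\[
L(t)=\max\Big\{0,\ 1-e^{\ell/a}\prod_{i\in I(t)}\Big(1+\frac a{Z(T_i)}\Big)^{-1/a}\Big\},\qquad w(t)=\Fh(t)-L(t).
\]
The function $L$ is nondecreasing with $L(0)=0$, and $0\le w\le1$ by Lemma \ref{lem:L}.

Let $r_n(\tau)\in[0,\infty]$ be any \emph{proposed correction} computed from the data available at time $\tau$, and let $\lambda\in\{1/2,1\}$. We define $c$ and $K$ successively on the blocks $jh\le t<(j+1)h$, $j=0,1,\dots$, by
\begin{align}
c(t)&=\min\Big\{r_n(t),\ \sqrt{K(jh)/h+w(t)^2}-w(t)\Big\},\label{defc}\\
K(t)&=\eps L(t)+\int_0^t\big[2\lambda c(s)\{L(t)-L(s)\}-\sigma(s)\big]\,ds,\qquad\sigma=c^2+2wc.\label{defK}
\end{align}
Again with $A(t)=\int_0^tc$, we have $dK=(\eps+2\lambda A)\,dL-\sigma\,dt$, and $\sigma\le K(jh)/h$ on block $j$. By induction on $j$, the recursion is well defined and
\begin{equation}\label{Kpos}
K(t)\ge\int_{(jh,t]}(\eps+2\lambda A)\,dL\ge0,\qquad jh\le t\le(j+1)h .
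\end{equation}
Our estimator is
\begin{equation}\label{defp}
\widehat p_n(\tau)=\Fh(\tau)+c(\tau).
\end{equation}
Truncating it at $1$ can only reduce its error. For $\lambda=1$ we call it the \emph{capped estimator} with proposal $r_n$. For $\lambda=1/2$ and $r_n\equiv\infty$ it involves no tail model, and we denote it by $\widehat p_n^{\,*}$. In all asymptotic statements, $\ell=\ell_n$ and $h=h_n$ satisfy
\begin{equation}\label{tuning}
\ell\to\infty,\qquad h\ell\to0,\qquad\ell/(nh^2)\to0 .
\end{equation}
For instance, one may take $h=n^{-1/3}$ with $\ell=2\log n$ or $\ell=n^{1/4}$.

\section{Finite and large sample properties}\label{sec:results}

We begin with the guarantee provided by the cap.

\begin{theorem}\label{th:safe}
Let $F\in\cF$, $n\ge1$, $\ell,h>0$ and $\lambda\in\{1/2,1\}$, and let $r_n$ be any proposal. With probability at least $1-e^{-\ell}$, the estimator \eqref{defp} satisfies
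\[
\int_0^b\{\widehat p_n(\tau)-p\}^2d\tau\le\int_0^b\{\Fh(\tau)-p\}^2d\tau+e^{-\ell}\qquad\text{for all }b<\infty .
\]
Moreover, $\Risk_b(\widehat p_n)\le\Risk_b(\Fh)+(2+4b)e^{-\ell}$. In particular, $\widehat p_n$ is safe under \eqref{tuning}.
\end{theorem}

The bound accounts for the variance of the correction as well as its bias. For $\ell=n^{1/4}$, the excess risk is smaller than every power of $1/n$. The gain, on the other hand, is of order one.

\begin{theorem}\label{th:dom}
Assume \eqref{tuning}.
\begin{itemize}
\item[(i)] For every $F\in\cF$ and $b<\infty$,
\begin{equation}\label{gain}
\lim_{n\to\infty}\big\{\Risk_b(\Fh)-\Risk_b(\widehat p_n^{\,*})\big\}=\frac14\int_0^bB^2f+\frac12B(b)^2R(b).
\end{equation}
This limit is strictly positive whenever $F(b)>0$.
\item[(ii)] If $f$ is nonincreasing, the limit is at least $\{N(b)-bR(b)^2\}/4$. If also $N(\infty)<\infty$, then $\lim_{b\to\infty}\lim_n\Risk_b(\widehat p_n^{\,*})/N(b)\le3/4$.
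\item[(iii)] For any sequence of estimators, safe or not, and any $\beta<3/4$, there is $p\in(0,1)$ such that, under $F(t)=t\wedge p$, $\limsup_n\Risk_b(\widetilde p_n)/N(b)>\beta$ for all $b\ge1$.
\end{itemize}
\end{theorem}

The estimator $\widehat p_n^{\,*}$ is not designed to be accurate at long follow-up. For that purpose we cap a correction that is accurate under a tail model, and ask when the cap ceases to act. Let
\[
\eta_n(b)=\sup_{t\le b}\big\{|\Fh(t)-F(t)|+|L(t)-F(t)|\big\},
\]
and fix a sequence $b_n<\tau_0$ such that
\begin{equation}\label{horizon}
b_n\to\tau_0,\qquad\eta_n(b_n)=o_\PP\{R(b_n)\}.
\end{equation}
By Lemma \ref{lem:L}, this holds whenever $b_n\to\tau_0$ slowly enough. If $\PP(C=\infty)>0$, it holds as soon as $R(b_n)\sqrt{n/\ell}\to\infty$. With $\ell=2\log n$, this is, up to a logarithm, the whole range in which the bias of the KME exceeds its standard deviation.

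For $\theta\in(0,1]$, we say that a proposal \emph{recovers the fraction $\theta$} at $F$ if it takes values in $[0,1]$ and, for every $\delta>0$, there is $u<\tau_0$ such that
\begin{equation}\label{recover}
\PP\Big(\sup_{u\le t\le b_n}\Big|\frac{r_n(t)}{\theta R(t)}-1\Big|\le\delta\Big)\to1 .
\end{equation}

\begin{theorem}\label{th:general}
Let $F\in\cF$, and assume \eqref{tuning} and \eqref{horizon}.
\begin{itemize}
\item[(i)] Suppose that $r_n$ recovers a fraction $\theta<2(1-\bar\rho)$ at $F$. Then there is $t_1<\tau_0$ such that the capped estimator satisfies
\[
\PP\big(\widehat p_n(\tau)=\Fh(\tau)+r_n(\tau)\text{ for all }\tau\in[t_1,b_n]\big)\to1,
\]
and $\Err_F(\widehat p)=1-\theta$. In particular, $\theta=1$ is allowed if $\bar\rho<1/2$.
\item[(ii)] If $\bar\rho>1/2$, every safe sequence of estimators has $\Err_F\ge1-1/(2\bar\rho)>0$.
\end{itemize}
\end{theorem}

In the Fr\'echet domain the best possible value of $\Err_F$ can be found exactly. Put $\beta_\gamma=0$ for $\gamma\le3$ and $\beta_\gamma=(\gamma-3)/(\gamma-1)$ for $\gamma>3$.

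\begin{theorem}\label{th:three}
Let $F\in\cF$, with $F_0$ in the Fr\'echet domain with index $\gamma$, and assume \eqref{tuning} and \eqref{horizon}.
\begin{itemize}
\item[(i)] If $\gamma<3$, there is $t_1<\infty$ such that the capped estimator with proposal $r_{n,y}$ equals $\Fh+r_{n,y}$ on $[t_1,b_n]$ with probability tending to one. It is safe and has $\Err_F=0$.
\item[(ii)] For every $\gamma>0$, the capped estimator with proposal $r_{n,y,\zeta}$ is safe and has $\Err_F\le\beta_\gamma+\zeta$.
\item[(iii)] Every safe sequence of estimators has $\Err_F\ge\beta_\gamma$.
\end{itemize}
Consequently, the infimum of $\Err_F$ over all safe sequences equals $\beta_\gamma$.
\end{theorem}

The estimators in (i) and (ii) do not use the value of $\gamma$, whereas (iii) applies even to estimators tailored to the given $F$. By (i), when $\gamma<3$ the capped and uncapped estimators have the same limit law at each $\tau\ge t_1$. By (iii), the uncapped estimator $\Fh+r_{n,y}$ is not safe, since it has $\Err_F=0$ for all $\gamma>0$.

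An integrated guarantee allows early gains to offset late losses. The frequency of such losses can be controlled as well. Let $\mu(ds)=ds/(1+s)$, and let $g\ge0$ be nondecreasing with $g(t)\to\infty$, as slowly as we wish. For a proposal $r_n$ with values in $[0,1]$, define
\[
U(t)=\mu\{s\le t:\Fh(s)+r_n(s)/2>L(t)\},\qquad r_n^g(t)=r_n(t)\,\mathbf 1\{U(t)\le g(t)\}.
\]

\begin{theorem}\label{th:gate}
For every $F\in\cF$ and $n\ge1$, the capped estimator with proposal $r_n^g$ satisfies, with probability at least $1-e^{-\ell}$,
\[
\mu\big\{\tau\le b:|\widehat p_n(\tau)-p|>|\Fh(\tau)-p|\big\}\le g(b)\qquad\text{for all }b<\infty .
\]
If $F_0$ is in the Fr\'echet domain, \eqref{horizon} holds and $r_n$ recovers the fraction $\theta$, then so does $r_n^g$.
\end{theorem}

Thus parts (i) and (ii) of Theorem \ref{th:three} remain true after this modification of the proposal.

\section{Examples}\label{sec:examples}

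Let $F_0$ be a generalized Pareto law with index $\gamma<2$ and unit scale. The substitution $x=1-F_0(t)$ gives
\[
N(\infty)=\frac{p^2}{2-\gamma},\qquad\frac14\int_0^\infty B^2f=\frac{p^2}{(2-\gamma)(3-\gamma)},\qquad\lim_{b\to\infty}B(b)^2R(b)=0 .
\]
Hence $\widehat p_n^{\,*}$ saves the fraction $1/(3-\gamma)$ of the total risk of the KME. This is one quarter for the uniform law, one third for the exponential law, one half for $\gamma=1$ and two thirds for $\gamma=3/2$. These are large sample values, and we make no claim about the size of the gain for moderate $n$.

The uniform weighting of the follow-up times can be changed. Let $W$ be an increasing bijection of $[0,\infty)$ with a continuous positive derivative on $(0,\infty)$. Applying the cap to the times $W(T_i)$ and $W(C_i)$ gives the same results for the risk $\int_0^b\EE\{\widetilde p_n(\tau)-p\}^2dW(\tau)$, with $F$ replaced by $F\circ W^{-1}$. Conditions \eqref{horizon} and \eqref{recover} do not depend on the clock, so the proposal may still be computed on the original scale.

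For $W(t)=t^\kappa$, the critical index becomes $3/\kappa$. A large $\kappa$ emphasizes long follow-up, which is useful when $\gamma<2$, because the unweighted risk then stays bounded as $b\to\infty$. For $W(t)=\log(1+t)$, we have $\int R^2dW<\infty$ for every $\gamma>0$. With this weight, the capped estimator with proposal $r_{n,y}$ is safe and has $\Err_F=0$ for every $F\in\cF$ with $F_0$ in the Fr\'echet domain.

\section{Comparison of two populations}\label{sec:two}

Escobar-Bach and Van Keilegom (2019) used their correction to compare the cure rates of two groups of breast cancer patients. Consider therefore two independent samples of size $n$ from $F_1,F_2\in\cF$, with a common follow-up time. Let $p_i=\lim_{t\to\infty}F_i(t)$ and $\Gamma=F_1-F_2$. The difference of the two KMEs converges to $\Gamma(\tau)$.

\begin{theorem}\label{th:two}
Suppose that the estimators $\widetilde d_n(\tau)$ of $p_1-p_2$ satisfy
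\[
\limsup_{n\to\infty}\int_0^b\EE\{\widetilde d_n(\tau)-(p_1-p_2)\}^2d\tau\le\int_0^b\{\Gamma(\tau)-(p_1-p_2)\}^2d\tau
\]
for all $F_1,F_2\in\cF$ and $b<\infty$. Then $\int_0^b\EE\{\widetilde d_n(\tau)-\Gamma(\tau)\}^2d\tau\to0$ for all $F_1,F_2\in\cF$ and $b<\infty$.
\end{theorem}

Each cure rate can thus be improved without a tail assumption, but their difference cannot. The reason is that the unobservable term in \eqref{parts} no longer has a known sign.

\section{Proofs}\label{sec:proofs}

\begin{lemma}\label{lem:L}
We have $L\le\Fh$, and $\PP(L(t)\le F(t)\text{ for all }t)\ge1-\eps$. Under \eqref{tuning}, $\eta_n(b)=O_\PP(\sqrt{\ell/n})$ for every $b\le\infty$ such that $\PP(T\wedge C\ge b)>0$.
\end{lemma}

\noindent{\bf Proof.}
Let $\Lambda=-\log(1-F)$. The counting process $\#I(t)$ has the continuous compensator $\int_0^tZ\,d\Lambda$. Integrate $(a/Z)\mathbf 1\{Z>0\}$ against the associated martingale. The stochastic exponential of this integral is
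\[
\prod_{i\in I(t)}\Big(1+\frac a{Z(T_i)}\Big)\exp\Big(-a\int_0^t\mathbf 1\{Z>0\}\,d\Lambda\Big).
\]
It is a nonnegative local martingale that starts at $1$. By the maximal inequality of Ville (1939), it stays below $e^\ell$ with probability at least $1-\eps$. On that event $1-F(t)\le e^{\ell/a}\prod_{I(t)}\{1+a/Z(T_i)\}^{-1/a}$ for all $t$, so that $L\le F$.

By Taylor's formula, for $z\ge1$,
\[
1-\frac1z\le\Big(1+\frac az\Big)^{-1/a}\le1-\frac1z+\frac{1+a}{2z^2}.
\]
Hence, on $[0,b]$,
\[
0\le\Fh-L\le e^{\ell/a}-1+\frac{n(1+a)}{2Z(b)^2}=O_\PP(\sqrt{\ell/n}).
\]
Finally, $\sup_{[0,b]}|\Fh-F|=O_\PP(n^{-1/2})$ when $\PP(T\wedge C\ge b)>0$, by the weak convergence of the Kaplan--Meier process (Andersen et al., 1993, Section IV.3). The case $b=\infty$ follows by mapping the time axis onto a compact interval. \hfill$\Box$

\medskip
For $b<\infty$, let $\Omega_n(b)$ be the event $\{\eta_n(b)\le h\,(\ell/(nh^2))^{1/4}\}$. By Lemma \ref{lem:L} and \eqref{tuning}, its probability tends to one. Put $f_n=\{L(jh)-L((j-1)h)\}/h$ on block $j\ge1$, and $f_n=0$ on block $0$. On $[0,b]$, the function $f_n$ differs by at most $2\eta_n(b)/h$ from the corresponding lagged block averages of $f$, and these converge to $f$ in $L^1$. Therefore
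\begin{equation}\label{L1}
\int_0^b|f_n-f|\to0\qquad\text{uniformly on }\Omega_n(b).
\end{equation}
The next lemma shows that the account becomes active although $\eps\to0$.

\begin{lemma}\label{lem:start}
Assume \eqref{tuning}. Let $0\le u<v<\infty$ with $F(u)<F(v)$, and let $r_0>0$. There is a constant $\alpha_0>0$ such that, for all large $n$, $A(v)-A(u)\ge\alpha_0$ on the event $\Omega_n(v)\cap\{r_n\ge r_0\text{ on }[u,v]\}$.
\end{lemma}

\noindent{\bf Proof.}
Write $\eta=\eta_n(v)$. Choose $\chi,m>0$ such that $\{t\in[u,v]:f(t)>2\chi\}$ has Lebesgue measure at least $4m$. By \eqref{L1}, for large $n$ there are at least $2m/h$ indices $j$ such that $[(j-1)h,(j+1)h]\subset[u,v]$ and $f_n>\chi$ on block $j$. At least $m/h$ of them have the same parity. Denote these by $j_1<j_2<\cdots$, and put
\[
x_i=\eps+A((j_i-1)h)-A(u).
\]
Since $2\lambda\ge1$, \eqref{Kpos} gives $K(j_ih)\ge\chi hx_i$. Also, $\sqrt{x+w^2}-w\ge x/(\sqrt x+2\eta)$ for $x>0$ and $0\le w\le\eta$. Thus $c\ge\phi(x_i)$ on block $j_i$, where the increasing function $\phi$ is defined by
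\[
\frac1{\phi(x)}=\frac1{r_0}+\frac1{\sqrt{\chi x}}+\frac{2\eta}{\chi x}.
\]
As $j_{i+1}\ge j_i+2$, it follows that $x_{i+1}\ge x_i+h\phi(x_i)$. An interval $[x,2x)$ therefore contains at most $1+x/\{h\phi(x)\}$ of the $x_i$.

All $x_i$ lie in $[\eps,\alpha]$, where $\alpha=\eps+A(v)-A(u)$. If $\alpha\le1$, there are at most $1+2\ell$ values $x=2^k\eps\le\alpha$ with integer $k\ge0$. Summing over them gives
\[
m\le(1+2\ell)\Big(h+\frac{2\eta}\chi\Big)+\frac{2\alpha}{r_0}+4\sqrt{\alpha/\chi}.
\]
The first term tends to zero, because $\eta\le h$ for large $n$ and $h\ell\to0$. Hence $\alpha$ is bounded below by a positive constant. Since $\eps\to0$, the lemma follows. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th:safe}.}
From $K(b)\ge0$ and $\lambda\le1$ we get
\begin{equation}\label{budget}
\int_0^b\sigma\le\eps+2\int_0^bc(s)\{L(b)-L(s)\}\,ds .
\end{equation}
Since $\Fh=L+w$, it follows that
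\begin{equation}\label{excess}
\int_0^b\{(\widehat p_n-p)^2-(\Fh-p)^2\}=\int_0^b\{\sigma-2c(p-L)\}\le\eps+2A(b)\{L(b)-p\}.
\end{equation}
On the event $\{L\le F\}$, the right side is at most $\eps$ for every $b$. Lemma \ref{lem:L} gives the first claim.

For every outcome, \eqref{budget} and the Cauchy--Schwarz inequality give $A(b)^2\le b\int_0^bc^2\le b\{\eps+2A(b)\}$. Consequently,
\begin{equation}\label{bounded}
A(b)\le2b+\eps/2,\qquad\int_0^bc^2\le4b+2 .
\end{equation}
The expectation of \eqref{excess} is thus at most $\eps+\eps(4b+\eps)\le(2+4b)\eps$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th:dom}.}
(i) Choose any outcome in $\Omega_n(b)$ for each large $n$, and denote the resulting functions by $c_n$, $A_n$ and $\sigma_n$. By \eqref{bounded}, the $A_n$ are bounded and equicontinuous on $[0,b]$. Consider a subsequence along which they converge uniformly to some $A_\infty$.

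Since $r_n\equiv\infty$, we have $\sigma_n=K(jh)/h$ on block $j$, so each block spends exactly its opening balance. With $\lambda=1/2$, this gives, on block $j\ge1$,
\[
\sigma_n(t)=\frac1h\int_{((j-1)h,jh]}(\eps+A_n)\,dL=\{A_\infty(t)+o(1)\}f_n(t),
\]
uniformly in $t\le b$. By \eqref{L1}, $\sigma_n\to A_\infty f$ in $L^1[0,b]$. Now $|c_n-\sqrt{\sigma_n}|\le w\le\eta_n(b)$, and $(\sqrt x-\sqrt{x'})^2\le|x-x'|$. Hence $c_n\to\sqrt{A_\infty f}$ in $L^2[0,b]$, and
\[
A_\infty(t)=\int_0^t\sqrt{A_\infty f}.
\]
Let $t_*=\sup\{t\le b:A_\infty(t)=0\}$. Then $F(t_*)=0$, since otherwise Lemma \ref{lem:start} with $[u,v]=[0,t_*]$ would give $A_\infty(t_*)>0$. On $(t_*,b]$ the function $\sqrt{A_\infty}$ is locally absolutely continuous, with derivative $\sqrt f/2$. Therefore $A_\infty=B^2/4$.

The limit does not depend on the outcomes or on the subsequence. Thus $c\to c_*:=B\sqrt f/2$ in $L^2[0,b]$, in probability. By \eqref{bounded} and bounded convergence, $\Risk_b(\widehat p_n^{\,*})\to\int_0^b(R-c_*)^2$. Identity \eqref{parts} now gives \eqref{gain}. If $F(b)>0$, the limit is positive, because $B(t)>0$ whenever $F(t)>0$.

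(ii) If $f$ is nonincreasing, then
\[
B(t)^2=2\int_0^t\int_s^t\sqrt{f(s)f(x)}\,dx\,ds\ge2\int_0^t\{F(t)-F(s)\}\,ds .
\]
By Fubini's theorem, $\int_0^bB^2f\ge\int_0^b\{R-R(b)\}^2$. The right side of \eqref{gain} is therefore at least
\[
\int_0^b\Big[\frac14\{R-R(b)\}^2+R(b)\{R-R(b)\}\Big]\ge\frac14\int_0^b\{R^2-R(b)^2\}.
\]
If $N(\infty)<\infty$, then $bR(b)^2\to0$, and the second claim follows.

(iii) We may assume that $\widetilde p_n\in[0,1]$. Under $F(t)=t\wedge p$ we have $N(b)=p^3/3$ for all $b\ge1$. Suppose that $\limsup_n\Risk_1(\widetilde p_n)\le\beta p^3/3$ for every $p\in(0,1)$. The data available at time $\tau$ have the same law for all $p\ge\tau$. Hence, for $x\in(0,1)$,
\[
\int_x^1\Risk_1(\widetilde p_n)\,\frac{dp}{p^4}\ge\int_x^1\min_{z\in\mathbb R}\int_\tau^1(z-p)^2\,\frac{dp}{p^4}\,d\tau .
\]
With $m_k=\int_\tau^1p^{k-4}dp$, the minimum equals $m_2-m_1^2/m_0$, which is asymptotic to $1/(4\tau)$ as $\tau\to0$. By the reverse Fatou lemma, the upper limit in $n$ of the left side is at most $(\beta/3)\log(1/x)$. Letting $x\to0$ gives $\beta\ge3/4$. Since $\Risk_b\ge\Risk_1$ for $b\ge1$, this proves (iii). \hfill$\Box$

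\bigskip
\noindent{\bf Proof of Theorem \ref{th:general}(i).}
Choose $\rho'\in(\bar\rho,1)$ and $\delta\in(0,1/16)$ such that
\[
q:=\frac{2(1-\delta)^3(1-\rho')}{(1+\delta)(\theta+8\delta)}>1,
\]
and put $\theta'=(1-\delta)\theta$. Take $u>0$ as in \eqref{recover}, and so close to $\tau_0$ that $\rho\le\rho'$ on $[u,\tau_0)$. Fix $v\in(u,\tau_0)$ with $F(v)>F(u)$. For $u\le t<\tau_0$, define
\[
D(t)=\int_u^tcR,\qquad J(t)=\int_u^tc(s)\{R(s)-R(t)\}\,ds,
\]
and put $D=0$ on $[0,u]$. Apply Lemma \ref{lem:start} with $r_0=\theta'R(v)$, and let $d=\alpha_0R(v)$. With probability tending to one,
\[
\eta_n(b_n)\le\delta R(b_n),\qquad\theta'R\le r_n\le(1+\delta)\theta R\ \text{ on }[u,b_n],\qquad D(v)\ge d .
\]
We work on this event, with $n$ so large that $3h\le\delta d$. All thresholds chosen below are nonrandom and do not depend on $n$.

\smallskip
\emph{Step 1: the points at which the cap can act.}
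For $u\le s\le t\le b_n$, we have $L(t)-L(s)\ge R(s)-R(t)-2\delta R(s)$ and $\sigma(s)\le(\theta+3\delta)c(s)R(s)$. Since $K(u)\ge0$, \eqref{defK} gives
\[
K(t)\ge\int_u^t\big[2c(s)\{L(t)-L(s)\}-\sigma(s)\big]ds\ge2J(t)-(\theta+7\delta)D(t).
\]
Call a grid point $s=jh\in[v,b_n]$ \emph{tight} if $K(s)<3h$. If $jh$ is not tight, then $c=r_n$ on block $j$, because $r_n^2+2wr_n\le3$. At a tight point we have $K(s)<\delta D(s)$, and so
\begin{equation}\label{tight}
2J(s)<(\theta+8\delta)D(s).
\end{equation}
Since $h\to0$, it suffices to exclude tight points beyond some fixed time smaller than $\tau_0$.

Suppose first that $N(\tau_0)<\infty$. Then $D(t)-J(t)=R(t)\int_u^tc\le2\rho(t)N(t)$, and this bound tends to zero as $t\uparrow\tau_0$. As $D\ge d$ on $[v,b_n]$, we have $J\ge3D/4$ beyond a fixed time. This excludes \eqref{tight}, because $\theta+8\delta<3/2$. From now on, let $N(\tau_0)=\infty$, so that $\tau_0=\infty$.

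\smallskip
\emph{Step 2: a lower bound on $D/N$ improves itself.}
For $z\ge v$, define $z'>z$ by $N(z')=N(z)/\{\delta(1-\rho')\}$. Suppose that $z'\le t\le b_n$ and that $D\ge xN$ on $[z,t]$, for some $x>0$. By Fubini's theorem,
\[
J(s)=R(s)\int_0^sD\,d(1/R),\qquad\{1-\rho(s)\}N(s)=R(s)\int_0^sN\,d(1/R).
\]
Moreover, $R(s)\int_0^sd(1/R)\le1$, and $D\ge x\{N-N(z)\}$ on all of $[0,t]$. Hence, for $s\in[z',t]$,
\begin{equation}\label{Jlow}
J(s)\ge x\{(1-\rho')N(s)-N(z)\}\ge(1-\delta)(1-\rho')xN(s).
\end{equation}
If such an $s$ is tight, \eqref{tight} and \eqref{Jlow} give $(1-\delta)D(s)\ge qxN(s)$.

Now let $s$ be the last tight point in $[z',t]$, or $s=z'$ if there is none. Then $c=r_n\ge\theta'R$ on $[s+h,t]$. Using $R\le1$ and $h\le\delta D(s)$, we find
\[
D(t)\ge D(s)+\theta'\{N(t)-N(s)-h\}\ge(1-\delta)D(s)+\theta'\{N(t)-N(s)\}.
\]
The two possibilities for $s$ lead to
\begin{equation}\label{step}
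D(t)\ge\min\Big[(qx\wedge\theta')N(t),\ (1-\delta)d+\theta'\{N(t)-N(z')\}\Big].
\end{equation}

\emph{Step 3: iteration.}
Let $z_0=v$ and $x_0=\frac12\min\{\theta',(1-\delta)d/N(v')\}$, and take $n$ so large that $b_n>v'$. Then $D>x_0N$ on $[v,v']$. If equality occurred for a first time $t\in(v',b_n]$, then \eqref{step} with $z=v$ and $x=x_0$ would give $D(t)>x_0N(t)$, a contradiction. Thus $D\ge x_0N$ on $[z_0,b_n]$.

Define $x_{k+1}=\min\{qx_k,(1-\delta)\theta'\}$, and define $z_{k+1}$ by $N(z_{k+1})=N(z_k')/\delta$. By \eqref{step} and induction, $D\ge x_kN$ on $[z_k,b_n]$ for every $k$. Since $q>1$, there is a fixed $k$ with $x_k=(1-\delta)^2\theta$. For $s\in[z_k',b_n]$, \eqref{Jlow} and the bound $D\le(1+\delta)\theta N$ then give
\[
2J(s)\ge2(1-\delta)^3(1-\rho')\theta N(s)\ge q(\theta+8\delta)D(s).
\]
By \eqref{tight}, there is no tight point in $[z_k',b_n]$. This proves the first assertion. The equality $\Err_F(\widehat p)=1-\theta$ follows from \eqref{recover}, the consistency of $\Fh(\tau)$ and the bound $0\le\widehat p_n\le2$. \hfill$\Box$

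\bigskip
The lower bounds rest on a comparison with distributions whose events stop at a given time.

\begin{lemma}\label{lem:stop}
Let $\widetilde p_n$ be safe, with values in $[0,1]$. Let $F\in\cF$ have $\tau_0=\infty$, and put $z_n(\tau)=[\EE\{\widetilde p_n(\tau)-p\}^2]^{1/2}/R(\tau)$. If $F(t)>0$, then $\liminf_nG_n(t)\ge0$, where
\[
G_n(t)=\int_0^t\{1-z_n(\tau)\}R(\tau)\big[\{1+z_n(\tau)\}R(\tau)-2R(t)\big]\,d\tau .
\]
The integrand takes its values in $[-1,1]$.
\end{lemma}

\noindent{\bf Proof.}
The distribution $F(\cdot\wedge t)\in\cF$ has total mass $F(t)$, and for $\tau\le t$ it generates the same data as $F$. Applying \eqref{safe} to it with $b=t$ gives
\[
\limsup_n\int_0^t\EE\{\widetilde p_n(\tau)-F(t)\}^2d\tau\le\int_0^t\{R(\tau)-R(t)\}^2d\tau,
\]
where the expectation may be taken under $F$. By the triangle inequality in $L^2$, the integrand on the left is at least $\{z_n(\tau)R(\tau)-R(t)\}^2$. The integrand of $G_n(t)$ equals $\{R-R(t)\}^2-\{z_nR-R(t)\}^2$, and $0\le z_nR\le1$. Both claims follow. \hfill$\Box$

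\bigskip
\noindent{\bf Proof of Theorem \ref{th:general}(ii).}
Since $\bar\rho>0$, we have $\tau_0=\infty$ and $N(t)\to\infty$. Truncation to $[0,1]$ preserves safety and does not increase $\Err_F$, so Lemma \ref{lem:stop} may be used. Suppose that $\Err_F<\beta<1$. Choose $u$ such that $F(u)>0$ and $\limsup_nz_n(\tau)<\beta$ for all $\tau\ge u$. When $z_n\le\beta$, the integrand of $G_n(t)$ is at most $R^2-2(1-\beta)R\,R(t)$. By the reverse Fatou lemma, for $t>u$,
\[
0\le u+\int_u^t\{R^2-2(1-\beta)R\,R(t)\}\le3u+N(t)\{1-2(1-\beta)\rho(t)\}.
\]
Dividing by $N(t)$ and letting $t\to\infty$ gives $2(1-\beta)\bar\rho\le1$. Now let $\beta\downarrow\Err_F$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th:three}.}
Put $x=y^{-1/\gamma}>1$. For $\tau\le b_n$, the ratios $\Delta_1/R(\tau)$ and $\Delta_2/R(\tau)$ differ from $x-1$ and $x(x-1)$ by at most $2\eta_n(b_n)/R(b_n)$ plus a nonrandom term that vanishes as $\tau\to\infty$. By continuity and \eqref{horizon}, $r_{n,y}$ recovers the fraction $1$, and $r_{n,y,\zeta}$ recovers the fraction
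\[
\theta=\frac{2-\zeta}{\max\{2-\zeta,\gamma-1\}} .
\]
By \eqref{rhogamma}, we have $1<2(1-\bar\rho)$ when $\gamma<3$, and $\theta<2(1-\bar\rho)$ for every $\gamma>0$. Also, $1-\theta\le\beta_\gamma+\zeta$. Parts (i) and (ii) now follow from Theorems \ref{th:safe} and \ref{th:general}(i).

For (iii), let $\gamma>3$, and suppose that a safe sequence has $\Err_F<\beta<\beta_\gamma$. As before, we may assume that it takes values in $[0,1]$. The inequality $\beta<\beta_\gamma$ is equivalent to $(1+\beta)/(\gamma-2)<2/(\gamma-1)$. We can therefore fix $k>1$ such that
\begin{equation}\label{gap}
(1+\beta)\frac\gamma{\gamma-2}<\frac{2\gamma}{\gamma-1}\big(1-k^{1/\gamma-1}\big).
\end{equation}
Let $\nu(dt)=\{tR(t)\}^{-2}dt$. Its density is regularly varying with index $2/\gamma-2<-1$. By Karamata's theorem and the uniform convergence theorem for regularly varying functions, as $\tau\to\infty$,
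\begin{equation}\label{karamata}
\tau R(\tau)^2\,\nu[\tau,\infty)\to\frac\gamma{\gamma-2},\qquad\tau R(\tau)\int_\tau^{k\tau}R\,d\nu\to\frac\gamma{\gamma-1}\big(1-k^{1/\gamma-1}\big).
\end{equation}
Take $u$ such that $F(u)>0$ and $\limsup_nz_n(\tau)<\beta$ for all $\tau\ge u$. For $S>ku$, Fubini's theorem gives
\[
\int_u^SG_n\,d\nu\le u\,\nu[u,\infty)+\int_u^SH_n(\tau)\,d\tau,
\]
where
\[
H_n(\tau)=\{1-z_n(\tau)\}\Big[\{1+z_n(\tau)\}R(\tau)^2\,\nu[\tau,S]-2R(\tau)\int_\tau^SR\,d\nu\Big]
\]
and $|H_n|\le\nu[u,\infty)$.

By \eqref{gap} and \eqref{karamata}, if $u$ is large enough there are constants $c_1,c_2>0$, independent of $n$ and $S$, with the following property. Whenever $z_n(\tau)\le\beta$, we have $H_n(\tau)\le-c_1/\tau$ if $u\le\tau\le S/k$, and $H_n(\tau)\le c_2/\tau$ if $S/k<\tau\le S$. Lemma \ref{lem:stop} and Fatou's lemma in both directions yield
\[
0\le\liminf_n\int_u^SG_n\,d\nu\le u\,\nu[u,\infty)-c_1\log\frac S{ku}+c_2\log k .
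\]
This is false for large $S$, which proves (iii). The final statement follows by letting $\zeta\to0$ in (ii). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th:gate}.}
We work on the event $\{L\le F\}$. Let $E$ be the set of $t\le b$ with $|\widehat p_n(t)-p|>|\Fh(t)-p|$. If $t\in E$, then $c(t)>0$ and $\Fh(t)+c(t)/2>p$. Since $c\le r_n^g$, it follows that $U(t)\le g(t)$ and $\Fh(t)+r_n(t)/2>p$. As $L\le p$, we obtain
\[
\mu(E\cap[0,t])\le U(t)\le g(b)\qquad\text{for all }t\in E .
\]
Letting $t$ approach $\sup E$ within $E$ gives $\mu(E)\le g(b)$.

For the second claim, take $\delta=1/9$ and the corresponding $u$ in \eqref{recover}. Choose $k$ with $k^{1/\gamma}>6$, so that $R(t/k)\ge6R(t)$ for all large $t$. With probability tending to one, for all such $t\le b_n$ and all $s\in[u,t/k]$,
\[
\Fh(s)+r_n(s)/2\le p-R(s)/3\le p-2R(t)\le L(t).
\]
Then $U(t)\le\log(1+u)+\log k$, which is below $g(t)$ beyond a fixed time. From that time up to $b_n$ we have $r_n^g=r_n$. \hfill$\Box$

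\bigskip
\noindent{\bf Proof of Theorem \ref{th:two}.}
Fix $F_1,F_2$ and $b$, and put
\[
V_n(t)=\int_0^t\EE(\widetilde d_n-\Gamma)^2,\qquad Q_n(t)=\int_0^t\EE(\widetilde d_n-\Gamma).
\]
By hypothesis, $V_n(b)$ is bounded for large $n$. Hence the $Q_n$ are uniformly bounded on $[0,b]$ for large $n$.

Take $s>0$ with $2s<1-\max(p_1,p_2)$, and let $t\le b$. Keep $F_1$ and $F_2$ unchanged on $[0,t]$, and after $t$ give one of them the mass $s$ and the other the mass $2s$, with densities. This leaves the data up to time $t$ unchanged, and makes the target equal to $\Gamma(t)\pm s$. Expanding the square and integrating by parts, the risk of $\widetilde d_n$ on $[0,t]$ exceeds that of $\Gamma$ by
\[
V_n(t)-2\int_0^tQ_n\,d\Gamma\mp2sQ_n(t).
\]
The hypothesis, applied with both signs, gives
\begin{equation}\label{twosided}
\limsup_n\Big\{V_n(t)+2s|Q_n(t)|-2\int_0^tQ_n\,d\Gamma\Big\}\le0 .
\end{equation}
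By the reverse Fatou lemma, the bounded function $Q=\limsup_n|Q_n|$ satisfies $sQ(t)\le\int_0^tQ\,d(F_1+F_2)$ on $[0,b]$. Gronwall's lemma gives $Q\equiv0$. Then \eqref{twosided} and dominated convergence give $V_n(b)\to0$. \hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Beirlant, J., Bladt, M. and Van Keilegom, I. (2025). Non-parametric cure models through extreme-value tail estimation. arXiv:2504.00243.
\item Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Brown, L.D. (1990). An ancillarity paradox which appears in multiple linear regression. \emph{Ann. Statist.} 18, 471--493.
\item Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. \emph{ACM Trans. Comput. Theory} 5(3).
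\item Escobar-Bach, M., Maller, R., Van Keilegom, I. and Zhao, M. (2022). Estimation of the cure rate for distributions in the Gumbel maximum domain of attraction under insufficient follow-up. \emph{Biometrika} 109, 243--256.
\item Escobar-Bach, M. and Van Keilegom, I. (2019). Non-parametric cure rate estimation under insufficient follow-up by using extremes. \emph{J. R. Stat. Soc. B} 81, 861--880. arXiv:1804.01528.
\item Escobar-Bach, M. and Van Keilegom, I. (2023). Nonparametric estimation of conditional cure models for heavy-tailed distributions and under insufficient follow-up. \emph{Comput. Statist. Data Anal.} 183. arXiv:1909.08436.
\item Kaplan, E.L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. \emph{J. Amer. Statist. Assoc.} 53, 457--481.
\item Kapralov, M. and Panigrahy, R. (2011). Prediction strategies without loss. \emph{Adv. Neural Inf. Process. Syst.} 24. arXiv:1008.3672.
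\item Maller, R., Resnick, S., Shemehsavar, S. and Zhao, M. (2024). Mixture cure model methodology in survival analysis: some recent results for the one-sample case. \emph{Statist. Surv.} 18, 82--138.
\item Maller, R.A. and Zhou, S. (1992). Estimating the proportion of immunes in a censored sample. \emph{Biometrika} 79, 731--739.
\item Orabona, F. and P\'al, D. (2016). Coin betting and parameter-free online learning. \emph{Adv. Neural Inf. Process. Syst.} 29.
\item Qiao, M. and Valiant, G. (2019). A theory of selective prediction. \emph{Proc. 32nd Conference on Learning Theory}. arXiv:1902.04256.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 197--206.
\item Ville, J. (1939). \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars.
\item Wu, Y., Shariff, R., Lattimore, T. and Szepesv\'ari, C. (2016). Conservative bandits. \emph{Proc. 33rd International Conference on Machine Learning}.
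\end{list}

\end{document}
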